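# One identity and one slice: Short proofs of the sign rule and noise cancellation in neural population codes

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Zylberberg and Shea-Brown described how the information in a neural population depends on noise correlations when tuning and (positive) noise variances are fixed. We give short, self-contained proofs of their five theorems.

(1) Our main target is their characterization of noise cancellation for the optimal linear estimator, which assumes a scalar stimulus, an invertible signal covariance and a nonzero readout. Deleting one neuron identifies the noise-canceling correlations with a level set of an affine function on smaller correlation matrices. This one picture gives the existence criterion and both dimension formulas.

(2) One completion of the square gives the sign rule, its converse for weak correlations, and the fact that optima lie on boundaries unless the information vanishes identically. It covers linear Fisher information, optimal linear estimation and mutual information for jointly Gaussian variables, wherever these are finite. It also gives the condition for the linear estimator to reach noise-free performance.

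## Author Summary

A readout that sums the activity of many neurons also sums their noise. Each neuron's contribution to that noise can be drawn as an arrow of fixed length, with correlations setting the angles between arrows. The noise cancels when the arrows form a closed loop. To count the ways this can happen, we set aside the longest arrow and ask that the others add up to its length. This leaves a single linear equation in the remaining correlations, whose solution set is easy to describe.

## Introduction

Correlated trial-to-trial variability can help or harm a population code [2–4]. Hu, Zylberberg and Shea-Brown [1] studied this question for arbitrary tuning. They proved a sign rule, showed that optimal correlations lie on boundaries, and determined when correlations can remove the effect of noise on the optimal linear estimator (OLE).

The last result, their Theorem 4, has by far the longest proof. It gives both a criterion for noise cancellation and the dimension of the set of noise-canceling correlations. The criterion has a classical counterpart in matrix theory [5–8], and most of the work goes into the dimension. The proof in [1] builds a polygon spanning $\mathbb R^{N-1}$ by induction, finds the rank of a linear system by elimination, and checks that perturbations stay positive semidefinite. Zero readout weights and the case of equality need further block-matrix arguments.

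We replace these steps by one observation. If the noise cancels, the noise of one neuron is determined by that of the others. After deleting that neuron, we are intersecting a full-dimensional convex set with a hyperplane. The hyperplane misses the set, touches it, or cuts through it, and these are the three cases of the theorem.

We also prove the other four theorems of [1], so no result of that paper is assumed. The theorems are theirs, and our contribution is the proofs.

## Results

We first fix the model, and then state the theorems with the numbering of [1]. The main one is Theorem 4, in Section "When the noise can be canceled". All proofs are in the Methods.

### The coding problem

A population of $N\ge2$ neurons has responses $x$ to a stimulus $s\in\mathbb R^K$, with mean $\mu(s)$. Its noise covariance is $C\succeq0$, taken at a fixed stimulus for Fisher information and averaged over stimuli otherwise. The variances $\sigma_i^2=C_{ii}>0$ are fixed, and $D=\operatorname{diag}(\sigma_i^2)$ represents independent noise. The noise correlations are $\rho_{ij}=C_{ij}/(\sigma_i\sigma_j)$.

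Let $\mathcal E_n$ be the set of $n\times n$ correlation matrices, that is, Gram matrices of $n$ unit vectors. We use the entries above the diagonal as coordinates. Then $\mathcal E_n$ is a convex subset of $\mathbb R^{n(n-1)/2}$, with the identity in its interior. Interiors and boundaries always refer to these coordinates.

Put $C^\mu=\operatorname{cov}(\mu,\mu)$, $L=\operatorname{cov}(x,s)$ and $S=\operatorname{cov}(s,s)$. The three measures of [1] are

$$
\begin{aligned}
I_{\rm F,lin}(C)&=\operatorname{tr}\big(\nabla\mu^TC^{-1}\nabla\mu\big),\\
I_{\rm OLE}(C)&=\operatorname{tr}\big(L^T(C^\mu+C)^{-1}L\big),\\
I_{\rm mut,G}(C)&=\tfrac12\log\det S-\tfrac12\log\det M(C),
\end{aligned}
$$

where $M(C)=S-L^T(C^\mu+C)^{-1}L$. The last is the mutual information when $(x,s)$ is jointly Gaussian.

To treat them together, write $(G,\Gamma(C))=(\nabla\mu,\,C)$ for the first measure and $(G,\Gamma(C))=(L,\,C^\mu+C)$ for the other two. Call $C\succeq0$ *admissible* if $\Gamma(C)\succ0$ and, for $I_{\rm mut,G}$, also $M(C)\succ0$. These conditions keep the information finite. We assume $D$ is admissible, which is automatic for the first two measures.

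The optimal readout is $W(C)=\Gamma(C)^{-1}G$. Define

$$
V(C)=\begin{cases}W(C)&\text{for }I_{\rm F,lin}\text{ and }I_{\rm OLE},\\ W(C)M(C)^{-1/2}/\sqrt2&\text{for }I_{\rm mut,G}.\end{cases}
$$

The signal correlation $\rho^{\rm sig}_{ij}$ is the cosine of the angle between rows $i$ and $j$ of $V(D)$, or zero if either row vanishes. This is the definition of [1], with $M$ evaluated at independent noise as in their gradient calculation. For Fisher information, it is the cosine of the angle between $\nabla\mu_i$ and $\nabla\mu_j$.

### The sign rule

**Theorem 1.** *Let $I$ be any of the three measures, and let $C$ be admissible with diagonal $D$.*

*(a) If $\rho_{ij}\rho^{\rm sig}_{ij}\le0$ for all $i<j$, strictly for at least one pair, then $I(C)>I(D)$.*

*(b) There is $\delta>0$, independent of $C$, such that $I(C)<I(D)$ whenever $0<\sum_{i<j}|\rho_{ij}|<\delta$ and every nonzero $\rho_{ij}$ has the same sign as $\rho^{\rm sig}_{ij}$.*

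The reason for (a) is that such correlations already help the decoder designed for independent noise. Adjusting the decoder can only help further.

### Where the optima lie

**Theorem 2.** *Let $I$ be any of the three measures, and suppose $G\ne0$. In any region of admissible matrices with diagonal $D$, every maximizer of $I$ is a boundary point of the region.*

When $G=0$, the information is identically zero. This case is also set aside in the proof in [1].

### When the noise can be canceled

In this section, as in [1], we use $I_{\rm OLE}$ and assume $C^\mu\succ0$. The noise-free readout is $A=(C^\mu)^{-1}L$.

**Theorem 3.** *For every $C\succeq0$ we have $I_{\rm OLE}(C)\le I_{\rm OLE}(0)$. Equality holds exactly when $CA=0$, and in that case $W(C)=A$.*

**Theorem 4 (main theorem).** *Let the stimulus be scalar and $L\ne0$. Put $q_i=\sigma_i|A_i|$, and let $N_0$ be the number of zeros among the $q_i$. Let $\mathcal F\subseteq\mathcal E_N$ be the set of noise correlations for which $I_{\rm OLE}(C)=I_{\rm OLE}(0)$. Then $\mathcal F$ is nonempty if and only if*

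$$\max_i q_i\le\frac12\sum_{i=1}^Nq_i.\tag{1}$$

*The set $\mathcal F$ is convex and lies on the boundary of $\mathcal E_N$. Its dimension is $N(N-3)/2$ if (1) is strict, and $N_0(N_0+1)/2$ if (1) is an equality.*

The hypothesis $L\ne0$ is not written in the statement in [1], but it is needed. If $L=0$, then $N_0=N$ and $\mathcal F=\mathcal E_N$, whose dimension is $N(N-1)/2$.

**Theorem 5.** *If the $q_i$ are independent, identically distributed and nonnegative, with finite positive mean, then the probability that (1) holds strictly tends to $1$ as $N\to\infty$.*

## Discussion

### What has been simplified

- Theorem 4 needs no matrix of maximal rank, no elimination and no eigenvalue estimate. Its only construction is a path in the plane, which has to satisfy just one inequality.
- Zero readout weights need no separate construction, and the case of equality is the equality case of the triangle inequality.
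- Theorems 1–3 follow from one identity. It replaces the derivative and second-derivative calculations, mean value arguments and auxiliary lemmas of [1].

### Connections with earlier work

Forms of the sign rule precede [1]; see [2–4].

Condition (1) says that $q$ is *balanced*. Balanced vectors are exactly those that lie in the kernel of some correlation matrix. Saunderson and colleagues [8, Theorem 3.4] attribute necessity to Grone, Pierce and Watkins [6], and sufficiency to Ledermann [5] and to Delorme and Poljak [7].

The same condition determines when normal variables with given variances can have a constant sum [9, Proposition 2.4], and it extends to elliptical distributions [10, Theorem 3.7]. As we recall it, the existence argument in that literature sets aside the largest variable and varies the correlations of the others until their sum has the right variance. This is the closest antecedent of our proof, and we do not claim that idea. We use it to parametrize *all* solutions, and add a strict planar estimate that places the hyperplane through the interior. Both dimensions then follow at once.

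The set $\mathcal F$ is a face of $\mathcal E_N$. Faces and null spaces of correlation matrices are studied in [11–13]. The general formula for the dimension of a face [11, 12] offers another route to Theorem 4, but it requires a point of maximal rank and a further rank computation.

Our identity is the usual completion of the square in least squares. The convexity it expresses is known for matrix fractional functions [14] and for Gaussian mutual information [15]. Decoders that ignore correlations are also a standard tool in neural coding [16].

### Scope

Theorem 4 concerns scalar stimuli, as it does in [1]. We do not revisit the sensitivity estimates of that paper, or its remark on responses that are only conditionally Gaussian.

## Methods

We begin with the identity behind Theorems 1–3, and then prove the theorems in order. The proof of Theorem 4 uses only Theorem 3.

### Completing the square

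**Lemma 6.** *Let $C$ and $C+B$ be admissible, with possibly different diagonals, and put $V=V(C)$. Then*

$$I(C+B)-I(C)=-\operatorname{tr}(V^TBV)+r(B),\tag{2}$$

*where*

$$r(B)\ge\operatorname{tr}\big[(BV)^T\,\Gamma(C+B)^{-1}\,BV\big]\ge0.\tag{3}$$

*For $I_{\rm F,lin}$ and $I_{\rm OLE}$, the first inequality is an equality. For all three measures, $r(B)=O(\|B\|^2)$ as $B\to0$.*

*Proof.* Write $\Gamma=\Gamma(C)$, $\Gamma'=\Gamma+B$ and $W=W(C)$. Substituting $G=\Gamma'W-BW$ gives

$$\Delta:=G^T\Gamma'^{-1}G-G^T\Gamma^{-1}G=-W^TBW+(BW)^T\Gamma'^{-1}BW.$$

Taking the trace proves the lemma for the first two measures.

For the third, put $M=M(C)$, so that $M(C+B)=M-\Delta\succ0$. The eigenvalues $y_k$ of $Y=M^{-1/2}\Delta M^{-1/2}$ are therefore less than $1$, and

$$I(C+B)-I(C)=-\tfrac12\sum_k\log(1-y_k)=\tfrac12\operatorname{tr}Y+\tfrac12\sum_k\big(-\log(1-y_k)-y_k\big).$$

The last sum is nonnegative and $O(\|B\|^2)$. The formula for $\Delta$ gives

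$$\tfrac12\operatorname{tr}Y=-\operatorname{tr}(V^TBV)+\operatorname{tr}\big[(BV)^T\Gamma'^{-1}BV\big],$$

which finishes the proof. ∎

### Proof of Theorem 1: the sign of the linear term

Apply Lemma 6 at $D$, with $B=C-D$. If $v_i$ are the rows of $V(D)$, then

$$I(C)-I(D)=-2\sum_{i<j}\sigma_i\sigma_j\|v_i\|\|v_j\|\,\rho_{ij}\rho^{\rm sig}_{ij}+r(B).$$

In (a), the first term is positive and $r(B)\ge0$.

In (b), put $t=\sum_{i<j}|\rho_{ij}|$. The first term is at most $-ct$, where $c$ is the smallest nonzero value of $2\sigma_i\sigma_j|v_i\cdot v_j|$ over $i<j$. (If there is none, (b) is vacuous.) Since $r(B)=O(t^2)$, the total is negative for small $t>0$. ∎

### Proof of Theorem 2: no interior optimum

Let $C$ be an interior point of the region. Since $G\ne0$, some row $v_i$ of $V=V(C)$ is nonzero. Choose $j\ne i$ and let $B=\varepsilon(e_ie_j^T+e_je_i^T)$, with $\varepsilon>0$ so small that $C\pm B$ are in the region. Row $j$ of $BV$ is $\varepsilon v_i\ne0$, so (2) and (3) give

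$$I(C+B)+I(C-B)-2I(C)=r(B)+r(-B)>0.$$

Thus one of $C\pm B$ carries more information than $C$. ∎

### Proof of Theorem 3: reaching the noise-free bound

Apply Lemma 6 at $C$, with $B=-C$ and $W=W(C)$:

$$I_{\rm OLE}(0)-I_{\rm OLE}(C)=\operatorname{tr}(W^TCW)+\operatorname{tr}\big[(CW)^T(C^\mu)^{-1}CW\big].$$

Both terms are nonnegative, and their sum vanishes exactly when $CW=0$. Now $(C^\mu+C)W=L=C^\mu A$, and both $C^\mu$ and $C^\mu+C$ are invertible. Hence each of $CW=0$ and $CA=0$ forces $W=A$, and the two conditions are equivalent. ∎

### Proof of Theorem 4: noise cancellation as a slice

We describe $\mathcal F$ as a level set in $\mathcal E_{N-1}$, and then locate that level within the range of the function.

Since $C\succeq0$, the condition $CA=0$ of Theorem 3 is equivalent to $A^TCA=0$. In the matrix $R=(\rho_{ij})$, change the sign of row and column $i$ whenever $A_i<0$. This is a linear symmetry of $\mathcal E_N$, after which

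$$\mathcal F=\{R\in\mathcal E_N:\ q^TRq=0\}.$$

This set is convex. It lies on the boundary because, for $R\in\mathcal F$ and every $\varepsilon>0$, the matrix $R+\varepsilon(R-\mathrm{Id})$ has unit diagonal and is not positive semidefinite: its quadratic form at $q\ne0$ equals $-\varepsilon\|q\|^2$.

Number the neurons so that $m=q_N>0$ is the largest $q_i$. Put $n=N-1$ and $T=q_1+\dots+q_n$. Then (1) reads $m\le T$.

**Deleting the last neuron.** If $P\in\mathcal E_n$ is the Gram matrix of unit vectors $u_1,\dots,u_n$, set

$$f(P)=\sum_{i,j\le n}q_iq_jP_{ij}=\Big\|\sum_{i\le n}q_iu_i\Big\|^2.$$

This is an affine function of the correlations. The Gram matrix $R$ of unit vectors $u_1,\dots,u_N$ lies in $\mathcal F$ exactly when

$$u_N=-\frac1m\sum_{i\le n}q_iu_i.$$

The right side is a unit vector exactly when $f(P)=m^2$, and it determines the last column of $R$ linearly, by $R_{iN}=-\frac1m\sum_{j\le n}P_{ij}q_j$ for $i\le n$. So deleting the last row and column is an affine bijection from $\mathcal F$ onto

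$$\mathcal H=\{P\in\mathcal E_n:\ f(P)=m^2\}.$$

By the triangle inequality, $f\le T^2$. Equality holds exactly when all the $u_i$ with $i\le n$ and $q_i>0$ coincide.

**Case $m>T$.** The set $\mathcal H$ is empty.

**Case $m=T$.** The set $\mathcal H$ consists of the Gram matrices in which those vectors coincide, while the other $N_0$ unit vectors are arbitrary. Keeping one copy of the repeated vector identifies $\mathcal H$ affinely with $\mathcal E_{N_0+1}$. Its dimension is $N_0(N_0+1)/2$.

**Case $m<T$.** The maximum $T^2$ of $f$ exceeds $m^2$. We show that $f$ also takes a value below $m^2$.

At least two of $q_1,\dots,q_n$ are positive, since none exceeds $m$ and their sum does. Starting at the origin of the plane, take one step $q_iu_i$ for each positive $q_i$ with $i\le n$. Aim every step after the first at $45^\circ$ to the direction leading back to the origin. From distance $d\in(0,m]$, a step of length $\ell\in(0,m]$ leads to a distance $d'$ with

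$$0<d'^2=d^2+\ell^2-\sqrt2\,d\ell<\max(d,\ell)^2\le m^2.$$

Here we used $d^2+\ell^2\ge2d\ell$ and $\min(d,\ell)^2\le d\ell$. So from the second step on, the distance stays in $(0,m)$. Choosing the remaining $u_i$ arbitrarily gives a matrix $P$ with $f(P)<m^2$.

The interior of $\mathcal E_n$ is convex and dense in $\mathcal E_n$. Hence $f$ takes values on both sides of $m^2$ in the interior, and equals $m^2$ at some interior point. The hyperplane $f=m^2$ thus passes through the center of a ball contained in $\mathcal E_n$, and

$$\dim\mathcal F=\dim\mathcal H=\frac{n(n-1)}2-1=\frac{N(N-3)}2.\qquad∎$$

### Proof of Theorem 5: large populations

Regard the $q_i$ as the first $N$ terms of one infinite i.i.d. sequence. By the strong law of large numbers, $N^{-1}\sum_{i\le N}q_i$ almost surely has a finite positive limit. Subtracting consecutive partial sums gives $q_N/N\to0$, and hence $N^{-1}\max_{i\le N}q_i\to0$. So, almost surely, (1) is strict for all large $N$. In particular, its probability of being strict tends to $1$. ∎
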